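\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\Hilb}{\mathbb{H}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Ra}{\mathcal{R}_\alpha}
\newcommand{\Err}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Discretely Observed Functional Extremes:\\
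Identifiability and Minimax Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal Component Analysis (PCA) of functional extremes selects the curves with a large $L^2$-norm and diagonalizes the covariance operator of their angles. Both steps involve a norm that is unknown when each curve is recorded at only $m$ points. We determine what can be learnt in this situation, for regularly varying curves with tail index $\alpha$. First, whereas two points per curve suffice for ordinary functional PCA, the angular covariance operator is identifiable if and only if $\alpha$ is an even integer and $m\ge\alpha/2+1$. We also compute the exact uncertainty that $m$ points leave on the tail of the norm. It is an error of best polynomial approximation, governed by Bernstein's constant. Second, for $k$ extreme curves observed at random points, we prove that the minimax rate for a leading principal component of smoothness $s$ is
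\[
k^{-1/2}+(km)^{-s/(2s+1)}+\{m\min(m,\log k)\}^{-\alpha/2},
\]
except that the last term is absent in the identifiable cases. The displayed rate is attained by an explicit estimator that needs neither the value of $\alpha$ nor any smoothness of the paths.
\end{abstract}

\tableofcontents

\section{Introduction}

In environmental monitoring and in the management of energy networks, the severity of an episode is often measured by an integrated quantity, such as the energy of a signal over one day. The analyst would like to know the typical shapes of the most severe episodes. However, signals are recorded at finitely many instants, sometimes at very few. It is then uncertain which curves are extreme, since a record may miss a burst of activity or fall exactly on it.

The purpose of this paper is to find how many points per curve are needed for PCA of functional extremes, and how these points should be used. The answer depends on the tail index, including on whether it is an even integer.

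Dimension reduction for multivariate extremes by PCA goes back to \citet{CT19} and \citet{DS21}; see \citet{Dr25} and the survey \citet{CSW26} for later developments. \citet{CHS24} carried the method over to regularly varying random elements $X$ of $L^2[0,1]$. Their target is the covariance operator $C_\infty$ of the limit law of $X/\|X\|$ given that $\|X\|$ is large. They prove that the empirical operator built on the $k$ curves of largest norm has a stochastic error of order $k^{-1/2}$. Their guarantees concern complete curves, and in their experiments integrals are replaced by Riemann sums. The related theory of \citet{DR15}, \citet{KK24} and \citet{BMM25} is also formulated for complete paths.

For ordinary functional PCA the effect of discretization is well understood. A covariance kernel only involves pairs of time points, so two randomly located records per curve are enough for consistency \citep{YMW05,HMW06}. With $n$ curves and $m$ records per curve, an eigenfunction of smoothness $s$ is estimated at the rate $n^{-1/2}+(nm)^{-s/(2s+1)}$. Recent minimax results are due to \citet{YY26} and, for a common grid, to \citet{BPRR26}. These arguments do not apply to $C_\infty$. The selection and the normalization of a curve both depend on its whole path, so the kernel of $C_\infty$ is not a bivariate quantity.

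This raises three questions. Do the $m$-dimensional distributions of $X$ determine $C_\infty$? If they do not, how much uncertainty remains? And what is the best possible accuracy with $k$ extreme curves and $m$ records per curve?

The closest results in extreme value theory are the following. The value $\alpha=2$ is known to be special, and \citet{CT19} use it to summarize tail dependence by a matrix of pairwise coefficients. The ratio between the tail of an integral of a process and the tail of its margins was studied by \citet{CT96} and \citet{FHZ12}. In finite dimension, \citet{YSC20} bound such ratios under constraints on extremal coefficients. We are not aware of an earlier answer to any of the three questions. Our tools come from the polynomial method for estimating functionals \citep{LNS99,CL11,WY16}. Even exponents are already exceptional in the work of \citet{LNS99} on $L^r$-norms of a regression function, and \citet{LN90} use polynomial approximation to quantify what low order marginals say about a union of events. The quantity $m\min(m,\log k)$ first appeared in the estimation of binomial mixtures \citep{TKV17,VKVK19}. In those problems the scale of the data is known. Here every curve has its own heavy-tailed scale, which $m$ records may fail to reveal.

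We make two contributions. $(i)$ Section~\ref{sec:ident} deals with identifiability. We show that $m$ points determine $C_\infty$ exactly when $\alpha\in\{2,4,\dots,2m-2\}$. In all other cases even the first principal component is unidentifiable, and this remains so for infinitely differentiable paths. We then compute, for every $m$ and $\alpha$, the largest possible discrepancy between the tails of the norms of two processes with the same $m$-dimensional distributions. The main device is to clip the curve at a level $r$ and to integrate over $r$. This turns a problem with unknown scale into a family of polynomial approximation problems on $[0,1]$. $(ii)$ In Section~\ref{sec:pca} the same device yields an estimator with finite sample guarantees. We prove matching lower bounds and obtain the minimax rate stated in the abstract (Theorem~\ref{thm:minimax}). In particular, when $\alpha$ is not an even integer, the full-curve rate $k^{-1/2}$ requires at least of order $k^{1/\alpha}/\log k$ records per curve, however smooth the principal component is. The longer proofs are in the Appendix.

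Section~\ref{sec:background} fixes the setting and collects the facts that we use.

\section{Background and Preliminaries}\label{sec:background}

We write $\Hilb=L^2[0,1]$, with norm $\|\cdot\|$, and $\|\cdot\|_\infty$ for the essential supremum norm. For $f,g\in\Hilb$, let $f\otimes g$ be the operator $h\mapsto\langle f,h\rangle g$ and let $f\odot g=(f\otimes g+g\otimes f)/2$. The Hilbert--Schmidt and trace norms satisfy $\|f\odot g\|_{\HS}\le\|f\odot g\|_{\tr}\le\|f\|\|g\|$. The distance $\rho(V,V')$ between finite-dimensional subspaces is the Hilbert--Schmidt distance between the orthogonal projections onto them. We use the cosine basis $e_1=1$, $e_a(\tau)=\sqrt2\cos((a-1)\pi\tau)$ for $a\ge2$, and $\Pi_J$ is the projection onto its first $J$ elements. The letters $c,C$ denote positive constants that may change from line to line. Throughout, $\alpha>0$ is the tail index and
\[
\gamma=\alpha/2-1 .
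\]

\subsection{Regular Variation and the Angular Covariance Operator}

Following \citet{HL06} and \citet{CHS24}, a random element $X$ of $\Hilb$ is regularly varying with index $\alpha$ if there is a random element $\Theta$ of the unit sphere such that, as $t\to\infty$,
\begin{equation}\label{eq:rv}
\frac{\E f(X/t)}{\PP(\|X\|>t)}\longrightarrow\int f\ud\mu:=\E\int_0^\infty f(r\Theta)\,\alpha r^{-\alpha-1}\ud r
\end{equation}
for every bounded, $\mu$-almost everywhere continuous Borel function $f$ that vanishes near the origin. By Skorokhod's representation theorem, $f$ may take its values in a separable Hilbert space. The angular covariance operator is $C_\infty=C_\infty(X)=\E[\Theta\otimes\Theta]$. It has trace one. The span of its first $p$ eigenfunctions is denoted by $V^p_\infty$.

Point values may be dominated by spikes that are too narrow to affect the norm. We therefore introduce the class $\Ra$ of regularly varying $X$ with index $\alpha$ such that
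\[
K(X):=\limsup_{t\to\infty}\frac{\PP(\|X\|_\infty>t)}{\PP(\|X\|>t)}<\infty .
\]
It contains every process that is regularly varying in $\mathcal C[0,1]$ with index $\alpha$; see \citet{DR15} and Proposition~3.4 in \citet{CHS24}. Its members need not be continuous.

\subsection{The Sampling Scheme}

Let $T=(T_1,\dots,T_m)$ have independent uniform coordinates on $[0,1]$ and be independent of $X$. We observe $n$ independent copies of $(T,X(T))$, where $X(T)=(X(T_1),\dots,X(T_m))$. To define point values we represent each $x\in\Hilb$ by the limit of its dyadic averages, which is jointly measurable in $(x,\tau)$. We write $X\sim_mX'$ if $(T,X(T))$ and $(T,X'(T))$ have the same law. Two such processes cannot be distinguished with any number of curves.

For $x\in\Hilb$ and $r>0$ we use the clipped curve $x_r=\max(-r,\min(x,r))$ and the quantities
\[
v_r=\mathrm{sgn}(x)\1\{|x|>r\},\qquad p_r=\|v_r\|^2,\qquad b_r=\|x_r\|^2,\qquad u_r=b_r/r^2\in[0,1].
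\]
They satisfy
\begin{equation}\label{eq:clip}
x_r=\int_0^rv_y\ud y,\qquad b_r=\int_0^r2yp_y\ud y,\qquad r^2p_r\le b_r,
\end{equation}
and $x_r\to x$ in $\Hilb$ as $r\to\infty$. Note that $u_r$ is the mean of the observable variable $\min(1,x(T_1)^2/r^2)$, which lies in $[0,1]$ whatever the size of $x$.

\subsection{Polynomial Approximation and Unbiased Estimation}\label{sec:poly}

For a continuous function $f$ on a compact interval $I$, let $\Err_d(f;I)$ be its uniform distance to the polynomials of degree at most $d$. By the Hahn--Banach and Riesz theorems there are probability measures $\nu_0,\nu_1$ on $I$ such that
\begin{equation}\label{eq:dual}
\int u^j\ud\nu_0=\int u^j\ud\nu_1\quad(0\le j\le d),\qquad\int f\ud\nu_1-\int f\ud\nu_0=2\Err_d(f;I);
\end{equation}
see \citet{LNS99} or \citet{WY16}.

Given a polynomial $Q(u)=\sum_jq_ju^j$ of degree at most $d$, define
\begin{equation}\label{eq:ustat}
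\widehat Q(z_1,\dots,z_d)=\sum_jq_j\binom dj^{-1}\sum_{S\subset\{1,\dots,d\},\,|S|=j}\ \prod_{i\in S}z_i .
\end{equation}
This is the only symmetric multi-affine polynomial with $\widehat Q(u,\dots,u)=Q(u)$. If $Z_1,\dots,Z_d$ are independent with mean $u$, then $\E\widehat Q(Z_1,\dots,Z_d)=Q(u)$.

\section{Identifiability from Finitely Many Points}\label{sec:ident}

We begin with a model in which the relevant quantities are explicit. All our counterexamples are built from it.

\begin{example}\label{ex:RW}
Let $R$ be Pareto with index $\alpha$, that is, $\PP(R>r)=r^{-\alpha}$ for $r\ge1$. Let $W$ be an independent random function, not almost surely zero, with $\|W\|_\infty$ bounded by a constant. Integrating over $R$ shows that $X=RW$ belongs to $\Ra$, that $\PP(\|X\|>t)=t^{-\alpha}\E\|W\|^\alpha$ for large $t$, and that
\[
C_\infty=\frac{\Gamma_W}{\E\|W\|^\alpha},\qquad\text{where }\ \Gamma_W=\E\big[\|W\|^{2\gamma}\,W\otimes W\,\1\{W\ne0\}\big].
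\]
\end{example}

The next lemma describes a family of averages of $\Theta$ that can be recovered from the records. For $y\in\rset^m$ we write $|y|=\max_j|y_j|$. Call a Borel function $h:[0,1]^m\times\rset^m\to\rset$ a \emph{kernel} if it is continuous and positively homogeneous of degree $\alpha$ in $y$, and if $|h(\tau,y)|\le C|y|^\alpha$.

\begin{lemma}\label{lem:transfer}
For $X\in\Ra$, the limit
\[
\kappa(X):=\lim_{t\to\infty}\frac{\PP(\|X\|>t)}{\PP(|X(T_1)|>t)}=\Big(\E\int_0^1|\Theta(\tau)|^\alpha\ud\tau\Big)^{-1}
\]
exists in $(0,\infty)$. For every kernel $h$, the number $\kappa(X)\,\E h(T,\Theta(T))$ depends only on the law of $(T,X(T))$.
\end{lemma}

\begin{proof}
For $\varepsilon>0$ the set $\{\|x\|_\infty>1,\|x\|>\varepsilon\}$ is open in $\Hilb$. The portmanteau theorem and $\varepsilon\to0$ give $\E\|\Theta\|_\infty^\alpha=\mu(\|x\|_\infty>1)\le K(X)$. For $x\in\Hilb$ put
\[
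G(x)=\E\big[\,|x(T)|^{-\alpha}h(T,x(T))\,\1\{|x(T)|>1\}\big].
\]
The function $G$ is bounded. Since convergence in $\Hilb$ implies convergence in measure, $G$ is continuous at every $x$ with $\Leb(|x|=1)=0$. By homogeneity, $\mu$-almost every $x$ has this property. Markov's inequality gives $|G(x)|\le Cm\|x\|^2\1\{\|x\|_\infty>1\}$. The ball $\{\|x\|\le\varepsilon\}$ thus contributes at most $Cm\varepsilon^2K(X)$ to either side of \eqref{eq:rv} in the limit. Letting $\varepsilon\to0$, we obtain
\[
\frac{\E G(X/t)}{\PP(\|X\|>t)}\longrightarrow\int G\ud\mu=\E h(T,\Theta(T)).
\]
The case $m=1$, $h(\tau,y)=|y|^\alpha$ is the first claim. It follows that $\kappa(X)\E h(T,\Theta(T))$ is the limit of $\E G(X/t)/\PP(|X(T_1)|>t)$, a ratio determined by the law of $(T,X(T))$.
\end{proof}

\subsection{The Angular Covariance Operator}

\begin{theorem}[Identifiability]\label{thm:ident}
Let $\alpha>0$ and $m\ge1$. The following statements are equivalent.
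\begin{enumerate}
\item Any $X,X'\in\Ra$ with $X\sim_mX'$ satisfy $C_\infty(X)=C_\infty(X')$.
\item $\alpha\in\{2,4,\dots,2m-2\}$.
\end{enumerate}
If the second statement fails, there are $X,X'\in\Ra$ with infinitely differentiable paths that have the same joint law at every $m$-tuple of points, and whose angular covariance operators have simple leading eigenvalues with different eigenspaces.
\end{theorem}

\begin{proof}
Suppose that the second statement holds, so that $\gamma\in\{0,\dots,m-2\}$. For bounded Borel functions $f,g$ consider the kernel
\[
h(\tau,y)=y_1f(\tau_1)\,y_2g(\tau_2)\prod_{j=3}^{\gamma+2}y_j^2 .
\]
Since $\|\Theta\|=1$, we have $\E h(T,\Theta(T))=\langle C_\infty f,g\rangle$. Lemma~\ref{lem:transfer} gives $\kappa(X)C_\infty(X)=\kappa(X')C_\infty(X')$. Taking traces yields $\kappa(X)=\kappa(X')$, and the first statement follows.

Suppose now that the second statement fails. Take $w_1,\dots,w_{m+1}\in\mathcal C^\infty_c(0,1)$ with unit norms and disjoint supports. For $i\in\{0,1\}$ let $W_i=\sum_l\xi_lw_l$, where $\xi$ is uniform on the vectors of $\{0,1\}^{m+1}$ whose sum has parity $i$. In both cases any $m$ coordinates of $\xi$ are independent fair bits. Hence $W_0$ and $W_1$ have the same $m$-dimensional distributions. The operator $\Delta=\Gamma_{W_0}-\Gamma_{W_1}$ satisfies
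\[
\langle\Delta w_1,w_2\rangle=2^{-m}\sum_{j=0}^{m-1}(-1)^j\binom{m-1}{j}(j+2)^\gamma
=2^{-m}(-1)^{m-1}\,\zeta^{\gamma-m+1}\prod_{j=0}^{m-2}(\gamma-j)
\]
for some $\zeta\in[2,m+1]$, by the mean value theorem for finite differences. Thus $\Delta\neq0$.

Being nonzero and of finite rank, $\Delta$ is not a multiple of the identity. By density there is a unit vector $\varphi\in\mathcal C_c^\infty(0,1)$ that is not an eigenvector of $\Delta$. Let $W_i'$ equal $W_i$ or $a\varphi$ with probability $1/2$ each. Then $2\Gamma_{W'_i}=a^\alpha\varphi\otimes\varphi+\Gamma_{W_i}$. For large $a$ both operators have a simple leading eigenvalue, and both leading eigenspaces tend to $\rset\varphi$ as $a\to\infty$. A common eigenvector of the two operators is an eigenvector of $\Delta$, and the set of unit eigenvectors of $\Delta$ is closed. The two eigenspaces therefore differ for large $a$. We take $X=RW_0'$ and $X'=RW_1'$ as in Example~\ref{ex:RW}.
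\end{proof}

The negative part does not depend on the design, since the two processes agree in law at every $m$-tuple of points.

\subsection{The Tail of the Norm}

The coefficient $\kappa(X)$ converts the tail of a single record into the tail of the norm. It is the $L^2$ analogue of the areal coefficient of \citet{CT96}. Its indeterminacy can be computed exactly, and no bound on $K(X)$ is involved.

\begin{theorem}[Exact indeterminacy]\label{thm:exact}
For all $\alpha\ge2$ and $m\ge1$,
\begin{equation}\label{eq:exact}
\sup\big\{|\kappa(X)-\kappa(X')|:\ X,X'\in\Ra,\ X\sim_mX'\big\}=2\,\Err_{m-1}\big(u^{\alpha/2-1};[0,1]\big).
\end{equation}
For $\alpha<2$ the supremum is infinite for every $m$.
\end{theorem}

\begin{proof}
\noindent\textbf{Upper bound.} Let $\alpha\ge2$. Differentiating $b_r^{\gamma+1}$ with the help of \eqref{eq:clip}, we get
\begin{equation}\label{eq:layer}
\|x\|^\alpha=\int_0^\infty u_r^\gamma\;p_r\,\alpha r^{\alpha-1}\ud r,\qquad\text{while}\qquad\int_0^1|x|^\alpha=\int_0^\infty p_r\,\alpha r^{\alpha-1}\ud r .
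\end{equation}
Let $Q$ be a best approximation of $u^\gamma$ on $[0,1]$ of degree at most $m-1$, and let $\Err$ be its error. With the notation \eqref{eq:ustat}, define
\[
h(y)=\int_0^{|y_1|}\widehat Q\big(\min(1,y_2^2/r^2),\dots,\min(1,y_m^2/r^2)\big)\,\alpha r^{\alpha-1}\ud r .
\]
This is a kernel. For bounded $x$, independence of the $T_j$ gives $\E h(x(T))=\int_0^\infty Q(u_r)p_r\,\alpha r^{\alpha-1}\ud r$. By \eqref{eq:layer},
\[
\big|\E h(x(T))-\|x\|^\alpha\big|\le\Err\int_0^1|x|^\alpha .
\]
Take $x=\Theta$, integrate, and multiply by $\kappa(X)$. This gives $|\kappa(X)\E h(\Theta(T))-\kappa(X)|\le\Err$. By Lemma~\ref{lem:transfer} the first term is the same for $X$ and $X'$, so $|\kappa(X)-\kappa(X')|\le2\Err$.

\noindent\textbf{Lower bound.} Let $\alpha>0$ and $\varepsilon\in(0,1/2)$. Take $\nu_0,\nu_1$ as in \eqref{eq:dual} for $u^\gamma$ on $[\varepsilon,1]$, with $d=m-1$. As in \citet{WY16}, let $\tilde\nu_i$ equal $\varepsilon u^{-1}\nu_i(\mathrm du)$ on $[\varepsilon,1]$, and complete it to a probability measure by an atom at $0$. Then $\tilde\nu_0$ and $\tilde\nu_1$ have mean $\varepsilon$ and the same moments up to order $m$.

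Split $[0,1]$ into $D$ cells of equal length. Draw $u$ from $\tilde\nu_i$, and let $W_i$ take independent Bernoulli$(u)$ values on the cells. The law of $m$ of these values depends only on the first $m$ moments of $\tilde\nu_i$. Hence $RW_0\sim_mRW_1$. By the law of large numbers, as $D\to\infty$,
\[
\kappa(RW_i)=\frac{\E\|W_i\|^\alpha}{\E\int|W_i|^\alpha}\longrightarrow\frac1\varepsilon\int u^{\gamma+1}\ud\tilde\nu_i=\int u^\gamma\ud\nu_i .
\]
The supremum is therefore at least $2\Err_{m-1}(u^\gamma;[\varepsilon,1])$. Suppose that these errors have a finite limit $\Err'$ as $\varepsilon\downarrow0$. The best polynomials are then bounded on $[1/2,1]$, and a subsequence converges to a polynomial within $\Err'$ of $u^\gamma$ on $(0,1]$. For $\gamma\ge0$ this shows that $\Err'\ge\Err$. For $\gamma<0$ it is impossible.
\end{proof}

\begin{remark}[Bernstein's constant]
The substitution $u=y^2$ turns the right-hand side of \eqref{eq:exact} into $2\Err_{2m-2}(|y|^{\alpha-2};[-1,1])$. \citet{Be14,Be38} proved that $d^{\,q}\Err_d(|y|^q;[-1,1])$ has a limit $B_q\in(0,\infty)$ when $q>0$ is not an even integer. For $\alpha>2$ not even, the indeterminacy is thus equivalent to $2B_{\alpha-2}(2m)^{2-\alpha}$. For $\alpha=3$ this is $B_1/m$, where $B_1=0.28016\ldots$ \citep{VC85}.
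\end{remark}

\section{Principal Component Analysis of Discretely Observed Extremes}\label{sec:pca}

We now turn to estimation. We do not try to decide which curves are extreme. Instead, from the records of each curve we compute a nearly unbiased estimate of its contribution to a pre-asymptotic covariance operator. Section~\ref{sec:one} constructs this estimate, Section~\ref{sec:emp} studies its sum over the sample, and Section~\ref{sec:minimax} proves optimality. In the first two subsections $m\ge4$.

\subsection{The Pre-asymptotic Operator and the Contribution of One Curve}\label{sec:one}

Fix a nonzero, nonnegative $\mathcal C^\infty$ function $\psi$ supported in $[1,4]$. For a threshold $t>0$ and an integer $2\le k\le n$, put
\[
F(x)=\psi(\|x\|^2)\,x\otimes x,\qquad\Gamma_t=\frac nk\,\E F(X/t).
\]
Up to normalization, this is the pre-asymptotic operator of \citet{CHS24}, with a smooth radial weight in place of an indicator. By \eqref{eq:rv},
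\begin{equation}\label{eq:limit}
\frac{\E F(X/t)}{\PP(\|X\|>t)}\longrightarrow c_\psi C_\infty\quad\text{in Hilbert--Schmidt norm},\qquad c_\psi=\int_1^2\psi(r^2)\,\alpha r^{1-\alpha}\ud r>0 .
\end{equation}
Since $F(x_1)=0$, differentiating $F(x_r)$ by means of \eqref{eq:clip} gives the operator analogue of \eqref{eq:layer}:
\begin{equation}\label{eq:path}
F(x)=2\int_1^\infty\Big\{r\,p_r\,\psi'(r^2u_r)\,x_r\odot x_r+\psi(r^2u_r)\,x_r\odot v_r\Big\}\ud r .
\end{equation}
The factors $p_r$, $x_r$ and $v_r$ are easy to estimate without bias, after projection. We replace the other two by polynomials in $u_r$.

Fix an even $\mathcal C^\infty$ function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$. For $\phi\in\{\psi,\psi'\}$ and $1\le r\le\ell$, let $c_j$ be the Fourier coefficients of $\theta\mapsto\phi(r^2\sin^2(\theta/2))$. Define a polynomial $Q^\phi_{r,\ell}$ of degree at most $\ell$ by
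\begin{equation}\label{eq:Q}
Q^\phi_{r,\ell}\big(\sin^2(\theta/2)\big)=\sum_{j\in\mathbb Z}\chi(j/\ell)\,c_j\,e^{\mathrm ij\theta}.
\end{equation}
Take four disjoint blocks $I_1,\dots,I_4\subset\{1,\dots,m\}$ of size $m_0=\lfloor m/4\rfloor$, a real number $\ell\in[\sqrt{m_0},m_0]$, and an integer $J\ge1$. For $f\in\Hilb$, block $i$ provides the unbiased estimate
\begin{equation}\label{eq:proj}
f^{[i]}=\frac1{|I_i|}\sum_{j\in I_i}f(T_j)\sum_{a\le J}e_a(T_j)\,e_a
\end{equation}
of $\Pi_Jf$. Let $\widehat p_r$ be the proportion of $j\in I_3$ with $|x(T_j)|>r$. Let $\widehat Q^\phi_{r,\ell}$ be the statistic \eqref{eq:ustat} for $Q^\phi_{r,\ell}$, evaluated at the $m_0$ variables $\min(1,x(T_j)^2/r^2)$, $j\in I_4$. The estimated contribution of the curve $x$ is
\begin{equation}\label{eq:Fhat}
\widehat F(x)=2\int_1^\ell\Big\{r\,\widehat p_r\,\widehat Q^{\psi'}_{r,\ell}\;x_r^{[1]}\odot x_r^{[2]}+\widehat Q^{\psi}_{r,\ell}\;x_r^{[1]}\odot v_r^{[2]}\Big\}\ud r .
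\end{equation}
It is a bounded function of $(T,x(T))$. Its accuracy depends on the energy that $x$ carries above level $r$, which we measure by
\[
\omega_r(x)=\min(1,r\sqrt{p_r})\le\1\{\|x\|_\infty>r\}.
\]

\begin{proposition}\label{prop:one}
Let $N\ge1$ be an integer and $\Lambda=1+J/m$. There is a constant $C$, depending only on $N,\psi,\chi$, such that for all $x,h\in\Hilb$,
\begin{gather}
\|F(x)\|_{\tr}\le C\int_1^\infty\omega_r(x)\frac{\ud r}r,\qquad
\big\|\E\widehat F(x)-\Pi_JF(x)\Pi_J\big\|_{\tr}\le C\int_1^\infty\min\Big(1,\frac r\ell\Big)^N\omega_r(x)\frac{\ud r}r,\label{eq:bias}\\
\E\|\widehat F(x)\|_{\HS}^2\le C\Lambda^2B(x)^2,\qquad\E\|\widehat F(x)h\|^2\le C\Lambda\|\Pi_Jh\|_\infty^2B(x)^2,\label{eq:var}
\end{gather}
where
\[
B(x)=\int_1^\ell\Big\{1+e^{35\ell^2/m_0}\Big(\frac r\ell\Big)^N\Big\}\,\omega_r(x)\frac{\ud r}r .
\]
\end{proposition}

The proof, given in Appendix~\ref{app:one}, rests on two facts. Polynomials of degree $\ell$ resolve details of size $\ell^{-2}$ near the endpoint $u=0$, so that all levels $r\le\ell$ can be treated. Estimating such a polynomial without bias from $m_0$ records multiplies the standard deviation by at most $\exp(C\ell^2/m_0)$.

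A first consequence is a quantitative counterpart of Theorem~\ref{thm:ident}.

\begin{corollary}[Indeterminacy of the operator]\label{cor:radius}
If $X,X'\in\Ra$ and $X\sim_mX'$, then
\[
\|C_\infty(X)-C_\infty(X')\|_{\tr}\le C\max(K(X),K(X'))\,m^{-\alpha},
\]
where $C$ depends only on $\alpha$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:transfer}, $\PP(\|X'\|>t)/\PP(\|X\|>t)$ tends to $z=\kappa(X')/\kappa(X)$. By symmetry we may assume $z\le1$. Take $\ell=m_0$ and $N>\alpha$. We have $\E\widehat F(X/t)=\E\widehat F(X'/t)$. Apply \eqref{eq:bias} to both processes, divide by $\PP(\|X\|>t)$, and let $t\to\infty$. Potter's bounds allow the upper limit to be taken under the integral. With \eqref{eq:limit} we get
\[
c_\psi\big\|\Pi_J\{C_\infty(X)-zC_\infty(X')\}\Pi_J\big\|_{\tr}\le C\max(K(X),K(X'))\,m^{-\alpha}.
\]
Let $J\to\infty$. Taking the trace gives the same bound for $c_\psi(1-z)$, and the triangle inequality concludes.
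\end{proof}

\subsection{Finite Sample Guarantees and Consistency}\label{sec:emp}

We choose the degree as large as the variance permits and sum over the sample:
\[
\ell^2=m_0\min\Big(m_0,\,1+\frac{\log k}{210}\Big),\qquad\widehat\Gamma=\frac1k\sum_{i=1}^n\widehat F(X_i/t).
\]
Each curve is of course evaluated at its own design points. Up to absolute constants, $\ell^2$ equals
\[
M:=m\min(m,\log k).
\]
Our only assumption is that, for some $K,\beta>0$,
\begin{equation}\label{eq:H}
\E\,\omega_r(X/t)\le K\,\frac kn\,r^{-\beta}\qquad\text{for all }r\ge1 .
\end{equation}
It holds in particular if $\PP(\|X\|_\infty>rt)\le K(k/n)r^{-\beta}$ for $r\ge1$. Thus $k$ plays the role of the number of extreme curves, and $\beta=\alpha$ for Pareto tails. The estimator does not use $\beta$ or $K$.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:H} and put $A=1+k^{1/3}M^{-\beta/2}$. There is a constant $C$, depending only on $K,\beta,\psi,\chi$, such that $\|\Gamma_t\|_{\HS}\le C$ and, for all $h\in\Hilb$,
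\begin{gather*}
\|\E\widehat\Gamma-\Pi_J\Gamma_t\Pi_J\|_{\HS}\le CM^{-\beta/2},\\
\E\|\widehat\Gamma-\E\widehat\Gamma\|_{\HS}^2\le C\,\frac{A\Lambda^2}k,\qquad
\E\|(\widehat\Gamma-\E\widehat\Gamma)h\|^2\le C\|\Pi_Jh\|_\infty^2\,\frac{A\Lambda}k .
\end{gather*}
In particular, if $J\le m$, then $\E\|\widehat\Gamma-\Pi_J\Gamma_t\Pi_J\|^2_{\HS}\le C(k^{-1}+M^{-\beta})$.
\end{theorem}

\begin{proof}
Take $N>\beta$. Integrating \eqref{eq:bias} and using \eqref{eq:H} gives the bounds on $\Gamma_t$ and on the bias. Our choice of $\ell$ ensures that $e^{35\ell^2/m_0}\le Ck^{1/6}$. Since $\omega_r^2\le\omega_r$, Minkowski's inequality yields
\[
\big(\E B(X/t)^2\big)^{1/2}\le C\sqrt{\frac kn}\int_1^\ell\Big\{1+k^{1/6}\Big(\frac r\ell\Big)^N\Big\}r^{-\beta/2}\frac{\ud r}r\le C\sqrt{\frac kn}\,\big(1+k^{1/6}\ell^{-\beta/2}\big).
\]
By independence, $\E\|\widehat\Gamma-\E\widehat\Gamma\|^2_{\HS}\le nk^{-2}\E\|\widehat F(X/t)\|_{\HS}^2$, and likewise for $\widehat\Gamma h$. The two variance bounds now follow from \eqref{eq:var}. For the last claim, note that $A/k\le k^{-1}+k^{-4/3}+M^{-\beta}$.
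\end{proof}

\begin{corollary}[Consistency]
Let $X\in\Ra$ and let $t$ be the $(1-k/n)$-quantile of $\|X\|$. If $k\to\infty$, $k/n\to0$ and $m\ge J\to\infty$, then $\E\|\widehat\Gamma-c_\psi C_\infty\|_{\HS}^2\to0$, however slowly $m$ grows.
\end{corollary}

\begin{proof}
We have $\PP(\|X\|>t)\sim k/n$. By Potter's bounds, \eqref{eq:H} eventually holds with $\beta=\alpha/2$ and a fixed $K$. Combine Theorem~\ref{thm:upper} with \eqref{eq:limit} and with $\Pi_JC_\infty\Pi_J\to C_\infty$.
\end{proof}

To obtain rates for eigenspaces we assume that the leading eigenfunctions are smooth. No smoothness is required of the paths or of the other eigenfunctions. For $s\ge1$ and $L\ge1$ let
\[
\mathcal S(s,L)=\{h\in\Hilb:\ \|h\|=1,\ \|h-\Pi_Jh\|\le LJ^{-s}\text{ for all }J\ge1\}.
\]
The Cauchy--Schwarz inequality on dyadic blocks of coefficients gives $\|\Pi_Jh\|_\infty\le\sqrt2(1+4L)$ for such $h$. Let $V_t^p$ and $\widehat V^p$ be spanned by eigenfunctions for the $p$ largest eigenvalues of $\Gamma_t$ and $\widehat\Gamma$ respectively.

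\begin{corollary}[Error of the empirical eigenspaces]\label{cor:eig}
Assume \eqref{eq:H}. Suppose that the eigenvalues of $\Gamma_t$ satisfy $\lambda_p-\lambda_{p+1}\ge g>0$, and that its first orthonormal eigenfunctions $\varphi_1,\dots,\varphi_p$ lie in $\mathcal S(s,L)$. With $J=\lceil(km)^{1/(2s+1)}\rceil$,
\[
\E\,\rho(\widehat V^p,V^p_t)\le C\big\{k^{-1/2}+(km)^{-s/(2s+1)}+M^{-\beta/2}\big\},
\]
where $C$ depends only on $K,\beta,p,g,L,\psi,\chi$.
\end{corollary}

\begin{proof}
Let $\widehat\Pi$ be the projection onto the orthogonal complement of $\widehat V^p$. Then $\rho(\widehat V^p,V_t^p)^2=2\sum_{j\le p}\|\widehat\Pi\varphi_j\|^2\le2p$. By the min-max principle, the $(p+1)$-th eigenvalue of $\Pi_J\Gamma_t\Pi_J$ is at most $\lambda_{p+1}$. On the event $\{\|\widehat\Gamma-\Pi_J\Gamma_t\Pi_J\|_{\HS}\le g/2\}$, the spectrum of $\widehat\Gamma$ on the range of $\widehat\Pi$ therefore lies below $\lambda_p-g/2$. On this event, for $j\le p$,
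\[
\tfrac g2\,\|\widehat\Pi\varphi_j\|\le\|(\widehat\Gamma-\lambda_j)\varphi_j\|\le\|(\widehat\Gamma-\Pi_J\Gamma_t\Pi_J)\varphi_j\|+2\lambda_1LJ^{-s}.
\]
We bound the probability of the complementary event by Markov's inequality for the squared norm. With $\eta=\sqrt{\Lambda/k}$, Theorem~\ref{thm:upper} then gives
\[
\E\,\rho(\widehat V^p,V_t^p)\le C\big\{J^{-s}+M^{-\beta/2}+\eta\sqrt A+A\Lambda^2/k\big\}.
\]
Since $s\ge1$, we have $\Lambda\le3k^{1/3}$. Hence $k^{1/3}\eta\le C$, $\Lambda^2/k\le C\eta$ and $\Lambda^2/k\le Ck^{-1/3}$. It follows that
\[
\eta\sqrt A\le\eta+k^{1/3}\eta^2+M^{-\beta/2}\le C\eta+M^{-\beta/2},\qquad A\Lambda^2/k\le C(\eta+M^{-\beta/2}).
\]
Finally, $\eta+J^{-s}\le k^{-1/2}+3(km)^{-s/(2s+1)}$.
\end{proof}

\subsection{Minimax Rates}\label{sec:minimax}

To separate the cost of discretization from the usual bias of threshold methods, we consider laws that are exactly Pareto above the threshold, in the manner of \citet{FH14}. Let $\mathcal M$ be the class of laws of $X$ with the following two properties.
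\begin{enumerate}
\item With probability $k/n$, $X=tRW$, where $R$ and $W$ are as in Example~\ref{ex:RW} and $\|W\|_\infty\le1$. Otherwise $\|X\|_\infty\le t$.
\item The first two eigenvalues of $\Gamma_W$ differ by at least $g$, and its leading eigenfunction lies in $\mathcal S(s,L)$.
\end{enumerate}
For such a law, $X\in\Ra$ and $\Gamma_t=c_\psi\Gamma_W$ is proportional to $C_\infty$. Condition \eqref{eq:H} holds with $K=1$ and $\beta=\alpha$. The expected number of curves with $\|X_i\|>t$ is $k\E\|W\|^\alpha$, which lies between $gk$ and $k$.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $\alpha>0$ and $s\ge1$. Let $L$ be large enough and $g>0$ small enough, depending on $\alpha$ and $s$. For all $m\ge1$, $2\le k\le n$ and $t>0$,
\[
\inf_{\widehat V}\ \sup_{\mathcal M}\ \E\,\rho(\widehat V,V^1_\infty)\ \asymp\ \frac1{\sqrt k}+(km)^{-\frac s{2s+1}}+\frac{\1\{\alpha\notin\{2,4,\dots,2m-2\}\}}{\{m\min(m,\log k)\}^{\alpha/2}} .
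\]
The infimum is over all estimators based on the records of $n$ independent curves. The implied constants depend only on $\alpha,s,L,g$.
\end{theorem}

\begin{proof}[Outline of the proof]
Outside the identifiable cases, the upper bound is Corollary~\ref{cor:eig}. In the identifiable cases, the kernel from Theorem~\ref{thm:ident} leads to an exactly unbiased estimator. The third term of the lower bound comes from curves made of a smooth profile and of narrow spikes, about $\sqrt M$ times higher. The spikes change the norm of the curve, and hence the weight of the profile in $C_\infty$. We draw their frequency from one of two laws with many common moments. The full proof is in Appendix~\ref{app:minimax}.
\end{proof}

\begin{remark}[Sparse and dense designs]
Let $\alpha$ not be an even integer. Uniform consistency is possible if and only if both $k$ and $m$ tend to infinity. The rate $k^{-1/2}$ is attainable if and only if
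\[
m\gtrsim\max\big(k^{1/(2s)},\ k^{1/\alpha}/\log k\big).
\]
When $\alpha<2s$, the transition from sparse to dense designs is thus set by the tail index rather than by the smoothness. For $\log k\ge m$ the third term equals $m^{-\alpha}$, the order found in Corollary~\ref{cor:radius}.
\end{remark}

\begin{remark}[Scope]
The records are noiseless, the design is uniform, and the threshold is deterministic. The lower bounds are proved for the first principal component, and they use rough paths. Under a quantitative smoothness assumption on the paths the rate may be faster. We do not determine it, although Theorem~\ref{thm:ident} shows that infinite differentiability does not restore identifiability. The numerical constants, including the one in $\ell$, are chosen for the proofs and are not a practical recommendation.
\end{remark}

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proofs for Section~\ref{sec:one}}\label{app:one}

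Let $\Phi$ be the Schwartz function with $\int\Phi(y)e^{-\mathrm i\xi y}\ud y=\chi(\xi)$. Its integral is one, and all its moments of positive order vanish. Multiplying the Fourier coefficients of a continuous $2\pi$-periodic function $G$ by $\chi(j/\ell)$ produces the function
\begin{equation}\label{eq:conv}
\theta\longmapsto\int_\rset G(\theta-y/\ell)\,\Phi(y)\ud y .
\end{equation}

\begin{lemma}[Localized approximation]\label{lem:approx}
For $\phi\in\{\psi,\psi'\}$, $1\le r\le\ell$, $u\in[0,1]$ and every integer $N\ge1$,
\[
|Q^\phi_{r,\ell}(u)-\phi(r^2u)|\le C_N\,(r/\ell)^N(1+r^2u)^{-2}.
\]
In particular $|Q^\phi_{r,\ell}(u)|\le C(1+r^2u)^{-2}$.
\end{lemma}

\begin{proof}
Let $G(\theta)=\phi(r^2\sin^2(\theta/2))$. Since $r\ge1$, the chain rule gives $|G^{(N)}(\theta)|\le C_Nr^N\1\{r|\sin(\theta/2)|\le2\}$. Write $u=\sin^2(\theta/2)$, and expand $G(\theta-y/\ell)$ in \eqref{eq:conv} to order $N-1$. The Taylor polynomial integrates to $G(\theta)$. The remainder is at most $C_N(r|y|/\ell)^N$. It vanishes unless $r\sqrt u\le2+r|y|/(2\ell)\le2+|y|$. The error is therefore at most
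\[
C_N(r/\ell)^N\int_{|y|\ge r\sqrt u-2}|y|^N|\Phi(y)|\ud y ,
\]
and the rapid decay of $\Phi$ gives the result.
\end{proof}

The next lemma is related to the bound of \citet{VKVK19} on the Bernstein coefficients of Chebyshev polynomials. We need a localized version with no polynomial prefactor.

\begin{lemma}[Cost of unbiased estimation]\label{lem:cost}
Let $1\le r\le\ell\le m_0$. Let $Q$ be a polynomial of degree at most $\ell$ with $|Q(v)|\le(1+r^2v)^{-2}$ on $[0,1]$. If $Z_1,\dots,Z_{m_0}$ are i.i.d.\ with values in $[0,1]$ and mean $u$, then
\[
\big(\E\,\widehat Q(Z_1,\dots,Z_{m_0})^2\big)^{1/2}\le C\,e^{34\ell^2/m_0}\,(1+r^2u)^{-2}
\]
for an absolute constant $C$.
\end{lemma}

\begin{proof}
Put $\sigma=\sqrt{u(1-u)}$, so that $\mathrm{Var}(Z_1)\le\sigma^2$. The case $\sigma=0$ is immediate, and we assume $\sigma>0$. Let $a_j=Q^{(j)}(u)/j!$. The uniqueness property in Section~\ref{sec:poly} shows that
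\[
\widehat Q(Z)=\sum_ja_j\binom{m_0}j^{-1}\sum_{|S|=j}\ \prod_{i\in S}(Z_i-u).
\]
The products are orthogonal, and $\binom{m_0}j\ge(m_0/j)^j$. Hence
\begin{equation}\label{eq:hoeffding}
\E\widehat Q(Z)^2\le a_0^2+\sum_{j\ge1}a_j^2\,\sigma^{2j}\,(j/m_0)^j .
\end{equation}

We bound $a_j$ by Cauchy's inequality on the circle $|\zeta-u|=\delta\sigma$, where $\delta>0$. Write $1-2\zeta=\cos(\theta+\mathrm iy)$ with $\theta,y$ real. Direct computation gives
\[
4|\zeta-u|^2=\big(\cos\theta-(1-2u)\cosh y\big)^2+4\sigma^2\sinh^2y ,
\]
so $|y|\le\delta$. A trigonometric polynomial of degree $d$ that is bounded by one on the real line is bounded by $e^{d|y|}$ at $\theta+\mathrm iy$, by the maximum principle. Applying this to $Q$ and to $(1+r^2v)^2Q(v)$, we obtain
\[
|Q(\zeta)|\le e^{\ell\delta},\qquad|1+r^2\zeta|^2|Q(\zeta)|\le e^{(\ell+2)\delta}.
\]
Moreover $r^2\delta\sigma\le(r^2u+r^2\delta^2)/2$, which implies $1+r^2u\le2|1+r^2\zeta|+\ell^2\delta^2$. Consequently,
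\[
(1+r^2u)^2|Q(\zeta)|\le8e^{(\ell+2)\delta}+2(\ell\delta)^4e^{\ell\delta}\le Ce^{3\ell\delta}.
\]
Choosing $\delta=j/(3\ell)$ gives $|a_j|\sigma^j\le C(1+r^2u)^{-2}(3e\ell/j)^j$. Since $j^j\ge j!$, the right-hand side of \eqref{eq:hoeffding} is at most $C(1+r^2u)^{-4}\exp(9e^2\ell^2/m_0)$. It remains to note that $9e^2<68$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:one}}

Put $q_r=r\sqrt{p_r}$ and $\omega_r=\omega_r(x)$. By \eqref{eq:clip}, $q_r\le\sqrt{b_r}$, and thus $q_r\le\omega_r\sqrt{1+b_r}$. It follows that
\begin{equation}\label{eq:weights}
q_r^2b_r+q_r\sqrt{b_r}\le\omega_r(1+b_r)^2,\qquad q_rb_r\le\omega_r(1+b_r)^2 .
\end{equation}

\paragraph{Bias.} The trace norms of $rp_r\,x_r\odot x_r$ and $x_r\odot v_r$ are at most $q_r^2b_r/r$ and $q_r\sqrt{b_r}/r$. Also $|\psi(b)|+|\psi'(b)|\le C(1+b)^{-2}$. By \eqref{eq:weights}, the integrand of \eqref{eq:path} has trace norm at most $C\omega_r/r$. This proves the first bound in \eqref{eq:bias} and controls the range $r>\ell$ in the second.

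The four blocks are independent. Hence $\E\widehat F(x)$ is obtained from \eqref{eq:path} by restricting the integral to $[1,\ell]$, replacing each $\phi(r^2u_r)$ by $Q^\phi_{r,\ell}(u_r)$, and applying $\Pi_J$ on both sides. By Lemma~\ref{lem:approx} and \eqref{eq:weights}, the replacement changes the integrand by at most $C(r/\ell)^N\omega_r/r$. This proves \eqref{eq:bias}.

\paragraph{Second moments.} Let $\ell_0=\sqrt{m_0}$. We claim that, for $1\le r\le\ell$,
\begin{equation}\label{eq:Qvar}
\big(\E(\widehat Q^\phi_{r,\ell})^2\big)^{1/2}\le C\big\{1+(r/\ell_0)^Ne^{34\ell^2/m_0}\big\}(1+b_r)^{-2}.
\end{equation}
For $r>\ell_0$ this follows directly from Lemmas~\ref{lem:approx} and~\ref{lem:cost}. For $r\le\ell_0$, write $Q^\phi_{r,\ell}=Q^\phi_{r,\ell_0}+(Q^\phi_{r,\ell}-Q^\phi_{r,\ell_0})$ and use the linearity of \eqref{eq:ustat}. Lemma~\ref{lem:cost} applies to the first term with $\ell_0$ in place of $\ell$. By Lemma~\ref{lem:approx}, the second term is bounded by $C(r/\ell_0)^N(1+r^2u)^{-2}$, and Lemma~\ref{lem:cost} applies to it with $\ell$. This proves \eqref{eq:Qvar}.

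For the other factors, the bound $\sum_{a\le J}e_a^2\le2J$ and Jensen's inequality give, for $f\in\Hilb$,
\begin{equation}\label{eq:linear}
\E\|f^{[i]}\|^2\le(1+2J/m_0)\|f\|^2\le C\Lambda\|f\|^2,\qquad\E\langle f^{[i]},h\rangle^2\le\|\Pi_Jh\|_\infty^2\|f\|^2 .
\end{equation}
In addition, $r^2(\E\widehat p_r^{\,2})^{1/2}\le q_r^2+q_rr/\ell_0$. By independence of the blocks and \eqref{eq:weights}, the root mean square of the Hilbert--Schmidt norm of the integrand of \eqref{eq:Fhat} is at most
\[
C\Lambda\Big(1+\frac r{\ell_0}\Big)\Big\{1+\Big(\frac r{\ell_0}\Big)^Ne^{34\ell^2/m_0}\Big\}\frac{\omega_r}r
\le C\Lambda\Big\{1+\Big(\frac r\ell\Big)^Ne^{35\ell^2/m_0}\Big\}\frac{\omega_r}r .
\]
For the last inequality, treat $r\le\ell_0$ and $r>\ell_0$ separately and use $(\ell/\ell_0)^{N+1}\le Ce^{\ell^2/m_0}$. Minkowski's inequality gives the first bound in \eqref{eq:var}.

For the second bound, use $2\|(f\odot g)h\|\le|\langle f,h\rangle|\|g\|+|\langle g,h\rangle|\|f\|$. By \eqref{eq:linear}, the same computation applies with $\sqrt\Lambda\,\|\Pi_Jh\|_\infty$ in place of $\Lambda$. \qed

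\section{Proofs for Section~\ref{sec:minimax}}\label{app:minimax}

\subsection*{Proof of Theorem~\ref{thm:minimax}: upper bounds}

Suppose first that $\alpha\notin\{2,4,\dots,2m-2\}$. For $m\ge4$ we apply Corollary~\ref{cor:eig} with $\beta=\alpha$. For $m<4$ the claimed rate is bounded below by a constant, and any fixed line attains it.

Suppose now that $\gamma\in\{0,\dots,m-2\}$. Take $\gamma+2$ disjoint blocks $I_i$ of size $m_1=\lfloor m/(\gamma+2)\rfloor\ge cm$. With $S=|x(T)|$ and the notation \eqref{eq:proj}, define
\[
\widetilde F(x)=\1\{S>1\}\,S^{-\alpha}\;x^{[1]}\odot x^{[2]}\;\prod_{i=3}^{\gamma+2}\Big(\frac1{m_1}\sum_{j\in I_i}x(T_j)^2\Big),\qquad\widetilde\Gamma=\frac1k\sum_{i=1}^n\widetilde F(X_i/t).
\]
Only the curves of the form $tRW$ contribute. For $x=RW$, the expression following the indicator does not depend on $R$. Given $W$ and $T$, the indicator has mean $|W(T)|^\alpha$, which cancels the normalization by $S^{-\alpha}$. Independence of the blocks then gives $\E\widetilde\Gamma=\Pi_J\Gamma_W\Pi_J$.

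To bound second moments, let $H(\tau,\tau')=\sum_{a\le2J}(1-\frac{a-1}{2J})e_a(\tau)e_a(\tau')$. This is the average of the values of a Fej\'er kernel at $\pi(\tau-\tau')$ and $\pi(\tau+\tau')$, so $H\ge0$. The weights with $a\le J$ are at least $1/2$. Hence, for $i=1,2$,
\[
\|x^{[i]}\|^2\le\frac2{m_1^2}\sum_{j,j'\in I_i}x(T_j)x(T_{j'})H(T_j,T_{j'})\le S^2G_i,\qquad G_i:=\frac2{m_1^2}\sum_{j,j'\in I_i}H(T_j,T_{j'}).
\]
The variables $G_1$, $G_2$ and $X$ are independent, and $\E G_i\le2(1+2J/m_1)\le C\Lambda$. Also $|\langle x^{[i]},h\rangle|\le S\|\Pi_Jh\|_\infty$. Therefore $\|\widetilde F(x)\|_{\HS}^2\le G_1G_2$ and $\|\widetilde F(x)h\|^2\le\|\Pi_Jh\|_\infty^2(G_1+G_2)$.

Each curve contributes with probability at most $k/n$. Thus $\widetilde\Gamma$ satisfies the bounds of Theorem~\ref{thm:upper}, with target $\Gamma_W$ and with $M^{-\beta/2}$ replaced by zero. The proof of Corollary~\ref{cor:eig} uses only these bounds, and it gives the rate $k^{-1/2}+(km)^{-s/(2s+1)}$.

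\subsection*{Proof of Theorem~\ref{thm:minimax}: lower bounds}

We first record an approximation bound of classical type.

\begin{lemma}\label{lem:lowapprox}
If $\gamma>-1$ is not an integer, there is $c>0$ such that $\Err_d((d^{-2}+u)^\gamma;[0,1])\ge c\,d^{-2\gamma}$ for all $d\ge1$.
\end{lemma}

\begin{proof}
The error, denoted by $\Err$, is positive for each $d$, so we may assume $d>\gamma$. The even function $G(\theta)=(d^{-2}+\sin^2(\theta/2))^\gamma$ is analytic in the strip $0<\mathrm{Re}\,\theta<2\pi$, where $\sin(\theta/2)$ has positive real part. For $j\ge d$, move the contour in $c_j=(2\pi)^{-1}\int_0^{2\pi}G(\theta)e^{\mathrm ij\theta}\ud\theta$ up to the two sides of the strip. This is allowed because $G$ grows like $e^{\gamma\,\mathrm{Im}\,\theta}$ and its singularities on the sides are integrable. At height $y$, $\sin^2(\theta/2)$ tends to $-\sinh^2(y/2)$ from above on the left side and from below on the right side. Hence
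\[
c_j=-\frac{\sin(\pi\gamma)}\pi\int_{\sinh(y/2)>1/d}\big(\sinh^2(y/2)-d^{-2}\big)^\gamma e^{-jy}\ud y .
\]
These coefficients all have the same sign. Restricting the integral to $[4/d,5/d]$ shows that $|c_j|\ge cd^{-2\gamma-1}$ for $2d\le j\le3d$.

The operator \eqref{eq:conv} with $\ell=2d$ reproduces trigonometric polynomials of degree $d$ and has norm at most $\int|\Phi|$. Evaluating its error on $G$ at $\theta=0$, we find
\[
\Big(1+\int|\Phi|\Big)\Err\ge\Big|\sum_j\big(1-\chi(j/(2d))\big)c_j\Big|\ge\sum_{j=2d}^{3d}|c_j|\ge c\,d^{-2\gamma}.\qedhere
\]
\end{proof}

In all constructions below, $X=0$ with probability $1-k/n$. Consider two choices for the law of $W$. By convexity and subadditivity, the total variation distance between the laws of the two samples is at most $k$ times the distance between the laws of $(T,W(T))$. The same holds for the squared Hellinger distance, whose square root dominates the total variation distance.

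We use two standard facts \citep[Chapter~2]{Ts09}. If two sample laws are within total variation $1/2$, the maximal risk is at least a constant times the distance between their targets (Le Cam). If the laws are indexed by $\{-1,1\}^J$ and neighbours are within total variation $1/2$, every estimator of the index has expected Hamming error at least $J/4$ at some vertex (Assouad).

\paragraph{Building blocks.} Let $J=\lceil(km)^{1/(2s+1)}\rceil$ and $\mathcal F=\mathrm{span}(e_1,\dots,e_{2J})$. Split $[0,1]$ into $D\ge m$ cells of equal length, where $D$ will be taken large after all other parameters are fixed. By the theorem of \citet{HR65}, any finite family of integrable functions on an interval is orthogonal to some step function with values $\pm1$. There are thus functions $w_1,\dots,w_D$ orthogonal to $\mathcal F$ such that $|w_l|$ is the indicator of the $l$-th cell.

Let $\xi\in[-1,1]^D$ have a law that is invariant under permutations and sign changes of the coordinates, and put $Z=\sum_l\xi_lw_l$. For a nonzero $f\in\mathcal F$ with $\|f\|_\infty\le2$, the function $W=(f+Z)/3$ satisfies $\|W\|_\infty\le1$. The symmetries of $\xi$ leave $\|W\|$ unchanged, and so
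\begin{equation}\label{eq:block}
\Gamma_W=3^{-\alpha}\,\E\big[(\|f\|^2+\|Z\|^2)^\gamma\big]\,f\otimes f+\Xi ,
\end{equation}
where $\Xi$ is a nonnegative multiple of the projection onto $\mathrm{span}(w_1,\dots,w_D)$. Its trace is at most one, so its operator norm is at most $1/D$.

Let $f_*=(e_1+e_2)/\sqrt2$. For $z\in[0,1]$, the first two eigenvalues of
\[
\Sigma_z=e_1\otimes e_1+z\,f_*\otimes f_*
\]
differ by $\sqrt{1+z^2}\ge1$. The leading eigenvector lies in $\mathrm{span}(e_1,e_2)$, hence in $\mathcal S(s,L)$, and it makes an angle $\frac12\arctan z$ with $e_1$. The leading eigenspaces of $\Sigma_z$ and $\Sigma_{z'}$ are therefore at distance at least $c|z-z'|$. We assume from now on that $g\le3^{-\alpha}/4$.

\paragraph{The term $k^{-1/2}$.} Let $W$ equal $e_1/3$, $f_*/3$ or $0$ with probabilities $1/2$, $z/2$ and $(1-z)/2$. Then $\Gamma_W=3^{-\alpha}\Sigma_z/2$, and the law of $X$ is in $\mathcal M$. For $z=1/2$ and $z=1/2+c/\sqrt k$, the squared Hellinger distance between the laws of $W$ is at most $Cc^2/k$. Le Cam's bound applies for small $c$.

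\paragraph{The term $(km)^{-s/(2s+1)}$.} Let the $\xi_l$ be independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. For $\sigma\in\{-1,1\}^J$ take $W=(f_\sigma+Z)/3$, where
\[
f_\sigma=e_1+\varepsilon\sum_{a=1}^J\sigma_ae_{J+a},\qquad\varepsilon=c_1J^{-s-1/2}.
\]
For small $c_1$ we have $\|f_\sigma\|_\infty\le2$ and $f_\sigma/\|f_\sigma\|\in\mathcal S(s,L)$. Since $\|f_\sigma\|\ge1\ge\|Z\|$, the eigenvalue of $f_\sigma$ in \eqref{eq:block} is at least $3^{-\alpha}/2$. These laws thus belong to $\mathcal M$ for large $D$.

The points $T_j$ fall in distinct cells with probability at least $1-m^2/D$. Given such a design, the variables $3W(T_j)-f_\sigma(T_j)$ are independent with the above density. The square root of this density has a square integrable derivative on $\rset$. For neighbouring vertices, the squared Hellinger distance between the sample laws is therefore at most
\[
Ckm\varepsilon^2+2km^2/D\le Cc_1^2+2km^2/D .
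\]
This is below $1/4$ for small $c_1$ and large $D$. If $\sigma$ and $\sigma'$ differ in $j$ coordinates, then $\rho(\rset f_\sigma,\rset f_{\sigma'})\ge c\varepsilon\sqrt j\ge c\varepsilon j/\sqrt J$. Apply Assouad's bound to the vertex whose line is closest to $\widehat V$. The maximal risk is at least $c\varepsilon\sqrt J\ge c(km)^{-s/(2s+1)}$.

\paragraph{The third term, when $\alpha$ is not an even integer.} Put
\[
d=\min(m,\lceil\log_2k\rceil),\qquad U=\frac d{4em},\qquad\delta^2=\frac U{d^2}=\frac1{4emd}\asymp\frac1M .
\]
By Lemma~\ref{lem:lowapprox} and rescaling, $\Err_d((\delta^2+u)^\gamma;[0,U])\ge c\delta^{2\gamma}$. Let $\nu_0,\nu_1$ be the corresponding measures in \eqref{eq:dual}. Under hypothesis $i$, draw $u$ from $\nu_i$. Given $u$, let the $|\xi_l|$ be independent Bernoulli$(u)$ variables, and give them independent fair signs. Let $W$ equal $e_1/3$ or $(\delta f_*+Z)/3$ with probability $1/2$ each. By \eqref{eq:block},
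\[
2\Gamma_W=3^{-\alpha}\Sigma_{z_i}+\Xi,\qquad z_i=\delta^2\,\E(\delta^2+\|Z\|^2)^\gamma\ \xrightarrow[D\to\infty]{}\ \delta^2\int(\delta^2+u)^\gamma\ud\nu_i .
\]
The limits are at most $(\delta^2+U)^{\gamma+1}<1$. For large $D$, both laws therefore belong to $\mathcal M$, and $z_1-z_0\ge c\delta^\alpha$. Their leading eigenspaces are at distance at least $cM^{-\alpha/2}$.

It remains to compare the two samples. Given the design, the records of one curve involve at most $m$ of the $\xi_l$. Given $u$, the law of $(|\xi_1|,\dots,|\xi_m|)$ is the $m$-fold product of $P_0+u(P_1-P_0)$, where $P_0$ and $P_1$ are the point masses at $0$ and $1$. In the expansion of this product, the coefficient of $u^j$ is a signed measure of total variation norm at most $\binom mj2^j$. The terms with $j\le d$ have the same integral under $\nu_0$ and $\nu_1$. The two mixtures are thus within total variation
\[
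\sum_{d<j\le m}\binom mj(2U)^j\le\sum_{d<j\le m}\Big(\frac{2emU}j\Big)^j\le2^{-d}\,\1\{d<m\}\le\frac1k .
\]
The two laws of $W$ differ only on a component of probability $1/2$. The sample laws are therefore within total variation $1/2$, and Le Cam's bound gives the term $M^{-\alpha/2}$.

\paragraph{The third term, when $\alpha$ is even and $m\le\alpha/2$.} This concerns finitely many values of $m$, and the claimed rate is of order one. Take the functions $W_0',W_1'$ from the proof of Theorem~\ref{thm:ident}, divided by a common constant so that they are bounded by one. Their leading eigenvalues are simple. Their leading eigenfunctions are in $\mathcal C_c^\infty(0,1)$ and thus have rapidly decreasing cosine coefficients. Both laws of $X$ belong to $\mathcal M$ when $L$ is large and $g$ is small. They give the same distribution to the data and have different targets, so the minimax risk is bounded away from zero. \qed

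\end{document}
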